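\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\Pol}{\mathscr{P}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Jac}{Jac}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{open}{Problem}

\begin{document}

\title{Repulsive self-attention finds nearly optimal configurations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary: 34D05, 52C17; Secondary: 65D32, 60E15}
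\keywords{Transformers, self-attention, energy minimization, spherical designs, gradient flows}

\begin{abstract}
With value matrix $-I_d$, self-attention is a gradient descent for the Gaussian energy of $n$ points on $\mathbb{S}^{d-1}$. We show that, in every dimension and at every temperature, this nonconvex descent ends very close to the global minimum. Independent uniform tokens start at distance of order $1/n$ from the energy of the uniform measure. With high probability they end within $\exp(-n^{1/(d+3)})$ of it, while no $n$ points do better than $\exp(-Cn^{1/(d-1)}\log n)$. For unnormalized attention, tokens sampled from any density of finite entropy reach a gap smaller than every power of $n$. Finally, every stable equilibrium, and in particular every local minimizer, has gap at most $n^{-4+o(1)}$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Outline}

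Geshkovski, Letrouit, Polyanskiy and Rigollet \cite{GLPR} model the tokens of a Transformer as $n$ particles on the sphere $\Sp$, with depth playing the role of time. When the query, key and value matrices equal the identity, the particles climb an interaction energy $\mathsf{E}_\beta$, and almost every configuration collapses to a point \cite{MTG,CRMB,PRY}.

Changing the sign of the value matrix makes the particles descend the same energy. The long-time behavior of this \emph{repulsive} system is left open in \cite[Section 9.1]{GLPR}. The difficulty is that minimizing $\mathsf{E}_\beta$ over $n$ points is a classical nonconvex problem of discrete geometry. Cohn and Kumar \cite{CK} identify the minimizers for the exceptional pairs $(n,d)$ which admit a sharp configuration, and for the $600$-cell. For general $n$ no description is available, and experiments with related energies find many local minima \cite{Bal}. The natural question is therefore quantitative: how good is the configuration that the dynamics find?

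We measure this by the \emph{gap} $\G=\mathsf{E}_\beta[\mu]-\mathsf{E}_\beta[\sigma]$ between the empirical measure $\mu$ of the tokens and the uniform measure $\sigma$. The closest earlier result is due to Lin and Rigollet \cite{LR}. For a continuum of tokens with an $L^p$ density, $p>1$, they prove that $\G(t)=o(1/t)$, using entropy as a second Lyapunov functional. An empirical measure has infinite entropy, and the usual particle version of this argument stops at the sampling error $1/n$ (Remark \ref{rem:floor}). To our knowledge, no better bound was known for the particle dynamics in general.

We show that the particles go far below the sampling error. For fixed $d\geq2$ and $\beta>0$, our results read as follows.

\begin{center}
\small
\begin{tabular}{lll}
\toprule
Initial tokens & Gap at $t=+\infty$ & Statement\\
\midrule
i.i.d.\ uniform & $\leq\exp(-n^{1/(d+3)})$ & Theorem \ref{thm:uniform}\\
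i.i.d., any density of finite entropy & $\leq n^{-c\log\log n}$ & Theorem \ref{thm:density}\\
Lebesgue almost any & $\leq n^{-4+o(1)}$ & Theorem \ref{thm:stable}\\
\midrule
any & $\geq\exp(-Cn^{1/(d-1)}\log n)$ & Proposition \ref{prop:best}\\
\bottomrule
\end{tabular}
\end{center}

The first two lines hold with high probability. The second is proved for unnormalized attention only, and the others also cover the softmax. The exponent $1/(d+3)$ is within a factor $1+O(1/d)$ of the best possible one, but we do not close the gap between them.

The text has three parts, and the two longer proofs are in the appendix.

\subsubsection*{Part \ref{part:model}: Modeling}
We set up the dynamics, expand the energy in spherical harmonics, and determine the order of the smallest possible gap.

\subsubsection*{Part \ref{part:equi}: Equidistribution}
We present the three theorems, from the most specific initial condition to the most general one, and explain the mechanism behind each.

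\subsubsection*{Part \ref{part:further}: Further questions}
We describe what remains open.

\part{Modeling}\label{part:model}

\section{Repulsive self-attention}

Throughout, $d\geq2$ and $\beta>0$ are fixed. Unless we say otherwise, $c$ and $C$ are positive constants which depend only on $(d,\beta)$ and may change from line to line. The operators $\nabla$, $\nabla^2$ and $\Delta$ are those of the sphere, and $\|\cdot\|_p$ is the norm of $L^p(\sigma)$.

\subsection{The interacting particle system}
Taking $Q=K=I_d$ and $V=-I_d$ in the model of \cite{GLPR} gives
\begin{equation}\label{SA}\tag{SA$_-$}
\dot x_i=-\mathsf{P}^\perp_{x_i}\Bigg(\frac1{Z_i}\sum_{j=1}^ne^{\beta\langle x_i,x_j\rangle}x_j\Bigg),\qquad Z_i=\sum_{j=1}^ne^{\beta\langle x_i,x_j\rangle},
\end{equation}
where $\mathsf{P}^\perp_xy=y-\langle x,y\rangle x$. The unnormalized version is
\begin{equation}\label{USA}\tag{USA$_-$}
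\dot x_i=-\mathsf{P}^\perp_{x_i}\Bigg(\frac1n\sum_{j=1}^ne^{\beta\langle x_i,x_j\rangle}x_j\Bigg).
\end{equation}
Let $W(x,y)=\beta^{-1}e^{\beta\langle x,y\rangle}$ and $\lambda_0=\int W(x,y)\diff\sigma(y)$. For $\mu=\frac1n\sum_i\delta_{x_i}$, set
\[
\mathsf{E}_\beta[\mu]=\frac12\iint W\diff\mu\diff\mu,\qquad \G=\mathsf{E}_\beta[\mu]-\mathsf{E}_\beta[\sigma],\qquad \varphi=\int W(\cdot,y)\diff\mu(y)-\lambda_0.
\]
Along a solution we write $\mu_t$, $\G(t)$ and $\varphi_t$. Both systems take the form
\begin{equation}\label{eq:flow}
\dot x_i=-\m(\varphi_t(x_i))\,\nabla\varphi_t(x_i).
\end{equation}
For \eqref{USA}, $\m\equiv1$. For \eqref{SA}, $\m(r)=\lambda_0/(\lambda_0+r)$ once time is divided by the constant $\beta\lambda_0$. Since $e^{-\beta}\leq\beta(\lambda_0+\varphi)\leq e^\beta$, in both cases
\begin{equation}\label{eq:mobility}
c\leq\m(\varphi)\leq C,\qquad|\m'(\varphi)|\leq C,\qquad|\m(\varphi)-1|\leq C|\varphi|.
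\end{equation}
The gap is non-increasing:
\begin{equation}\label{eq:dissipation}
\ddt\G(t)=-\int\m(\varphi_t)|\nabla\varphi_t|^2\diff\mu_t.
\end{equation}
In fact \eqref{eq:flow} is the gradient descent of $\mathsf{E}_\beta$ for a real-analytic metric on $(\Sp)^n$ \cite[Section 3.4]{GLPR}. By \L{}ojasiewicz's theorem, every solution converges to a critical point of $\mathsf{E}_\beta$.

\subsection{Spherical harmonics}
The following facts are standard, see \cite[Chapter 1]{DX}. Let $\mathscr{H}_k$ be the space of spherical harmonics of degree $k$, on which $-\Delta=\nu_k:=k(k+d-2)$. Its reproducing kernel $\mathsf{Z}_k$ satisfies $\mathsf{Z}_k(x,x)=\dim\mathscr{H}_k\leq Ck^{d-2}$ for $k\geq1$. The space $\Pol_L=\bigoplus_{k\leq L}\mathscr{H}_k$ of polynomials of degree at most $L\geq1$ has dimension $M_L\asymp L^{d-1}$. We write $g=g^{\leq L}+g^{>L}$ for the corresponding splitting of a function.

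The derivations $\Omega_{ab}=x_a\partial_b-x_b\partial_a$, $a<b$, preserve each $\mathscr{H}_k$, and $\sum_{a<b}\Omega_{ab}^2=\Delta$. Let $\Omega^jg$ be the vector of all $j$-fold such derivatives of $g$. Then $|\Omega g|=|\nabla g|$, and $|\Omega^2g|$ bounds the operator norm of $\nabla^2g$. For $p\in\Pol_L$,
\begin{equation}\label{eq:poly}
\|p\|_\infty\leq\sqrt{M_L}\,\|p\|_2\leq M_L\|p\|_1,\qquad\|\Omega^jp\|_2\leq\nu_L^{j/2}\|p\|_2.
\end{equation}
Moreover $\|p\|_2\leq\|\nabla p\|_2$ if $p$ has mean zero.

The Funk--Hecke formula gives $W=\sum_{k\geq0}\lambda_k\mathsf{Z}_k$, where
\[
\lambda_k=\frac{\Gamma(d/2)}{\beta}\sum_{j\geq0}\frac{(\beta/2)^{2j+k}}{j!\,\Gamma(j+k+d/2)}.
\]
By Stirling's formula, for $k,L\geq1$,
\begin{equation}\label{eq:lambda}
(Ck)^{-k}\leq\lambda_k\leq(C/k)^k,\qquad\tau_L:=\sum_{k>L}k^{d+2}\lambda_k\leq(C/L)^L.
\end{equation}
Let $u_k=\int\mathsf{Z}_k(\cdot,y)\diff\mu(y)$, so that $\|u_k\|_2^2\leq\dim\mathscr{H}_k$. Then
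\begin{equation}\label{eq:expansion}
\varphi=\sum_{k\geq1}\lambda_ku_k,\qquad2\G=\int\varphi\diff\mu=\sum_{k\geq1}\lambda_k\|u_k\|_2^2.
\end{equation}
In particular,
\begin{equation}\label{eq:sumrule}
-\int\Delta\varphi\diff\mu=\sum_{k\geq1}\nu_k\lambda_k\|u_k\|_2^2\geq2(d-1)\G,
\end{equation}
which is the inequality underlying \cite{LR}. Since $\|g\|_{C^2}\leq Ck^{d/2+1}\|g\|_2$ on $\mathscr{H}_k$, we also have
\begin{equation}\label{eq:tail}
\|\varphi\|_{C^2}\leq C\sqrt{\G},\qquad\|\varphi^{>L}\|_{C^2}\leq C\min\big\{\tau_L,\sqrt{\tau_L\G}\big\}.
\end{equation}
Finally, \eqref{eq:lambda} and \eqref{eq:expansion} show that the gap controls quadrature errors:
\begin{equation}\label{eq:quadrature}
\Big|\int p\diff\mu-\int p\diff\sigma\Big|\leq(CL)^{L/2}\sqrt{\G}\,\|p\|_2\qquad\text{for }p\in\Pol_L.
\end{equation}

\subsection{Random and optimal configurations}
For i.i.d.\ uniform tokens, \eqref{eq:expansion} gives $\mathbb{E}\G=(\beta^{-1}e^\beta-\lambda_0)/(2n)$. The optimum is much smaller, as the following routine consequence of known results shows.

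\begin{proposition}\label{prop:best}
For $n$ large enough,
\[
\exp\Big(-Cn^{\frac1{d-1}}\log n\Big)\leq\min_{(\Sp)^n}\G\leq\exp\Big(-cn^{\frac1{d-1}}\log n\Big).
\]
\end{proposition}

\begin{proof}
Choose $L\leq Cn^{1/(d-1)}$ with $M_L>n$. Some $p\in\Pol_L$ with $\|p\|_2=1$ vanishes at all tokens. Applying \eqref{eq:quadrature} to $p^2$ gives $1\leq(CL)^L\sqrt{M_L\G}$, which is the lower bound.

Bondarenko, Radchenko and Viazovska \cite{BRV} prove that for every $n\geq CL^{d-1}$ there is a spherical $L$-design with $n$ points, that is, a configuration with $u_1=\dots=u_L=0$. Its gap is at most $C\tau_L$.
\end{proof}

\part{Equidistribution}\label{part:equi}

\section{Uniformly distributed tokens}

Our main result concerns the random initialization used throughout \cite{GLPR}.

\begin{theorem}\label{thm:uniform}
Fix $d\geq2$ and $\beta>0$, and let $n\geq n_0(d,\beta)$. Let $x_1(0),\dots,x_n(0)$ be i.i.d.\ and uniform on $\Sp$. With probability at least $1-1/n$, the solution to \eqref{SA} (resp.\ to \eqref{USA}) satisfies
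\[
\G(t)\leq\frac1{1+t}+\exp\Big(-n^{\frac1{d+3}}\Big)\qquad\text{for all }t\geq0.
\]
\end{theorem}

By Proposition \ref{prop:best}, the statement is false with any exponent larger than $1/(d-1)$. Combining the theorem with \eqref{eq:quadrature}, we see that the limit is a spherical design of polynomially large strength, up to a stretched-exponential error.

\begin{corollary}
On the event of Theorem \ref{thm:uniform}, and for $n$ large enough, the limits $x_i^*=\lim_{t\to+\infty}x_i(t)$ satisfy
\[
\Bigg|\frac1n\sum_{i=1}^np(x_i^*)-\int p\diff\sigma\Bigg|\leq\exp\Big(-\tfrac14n^{\frac1{d+3}}\Big)\|p\|_2
\]
for every polynomial $p$ of degree at most $n^{1/(d+3)}/\log n$.
\end{corollary}

The proof of Theorem \ref{thm:uniform} is in Appendix \ref{app:uniform}. Harmonics of degree $k$ relax on the time scale $1/\lambda_k$, so we must follow the particles for a stretched-exponential time. Comparison with the mean-field equation through Gr\"onwall's inequality only reaches times of order $\log n$.

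Instead, we use the fact that $\mathsf{E}_\beta$ is convex in $\mu$. As a function of the tokens, it fails to be convex only through the terms $\nabla^2\varphi(x_i)$. As long as these are small in a time-integrated sense, the flow behaves like that of a convex function: the gap decays like $1/t$, and nearby trajectories stay close. This part is in the spirit of lazy training \cite{COB}.

These estimates control $\varphi_t$ in $L^2(\sigma)$, while continuing them requires control at every point of the sphere. Rotation invariance turns the $L^2$ bound into a bound in expectation at each point. The stability of trajectories, through concentration of measure, then turns that into a bound at all points simultaneously.

\section{Arbitrary initial densities}

The next result needs no closeness to equilibrium. For instance, all the tokens may start in a small cap.

\begin{theorem}\label{thm:density}
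Fix $d\geq2$, $\beta>0$ and $H\geq0$. There are $c>0$ and $n_0$, depending only on $(d,\beta,H)$, with the following property. Let $n\geq n_0$, and let $x_1(0),\dots,x_n(0)$ be i.i.d.\ with a density $f$ such that $\int f\log f\diff\sigma\leq H$. With probability at least $1-\exp(-n^{1/3})$, the solution to \eqref{USA} satisfies
\[
\G(t)\leq\frac{H+1}{2(d-1)}\max\Big\{\frac1t,\ n^{-c\log\log n}\Big\}\qquad\text{for all }t>0.
\]
\end{theorem}

Thus the particles decay at essentially the continuum rate of \cite{LR} for a time longer than any power of $n$.

\begin{remark}[The floor $1/n$]\label{rem:floor}
A known way to transfer an entropy argument to particles is to use the entropy of their joint law, as in \cite{BBG}. The divergence of \eqref{USA} on $(\Sp)^n$ equals $-n\int\Delta\varphi\diff\mu-(d-1)e^\beta$. The constant appears because a token exerts no force on itself. With \eqref{eq:sumrule}, this route gives $\mathbb{E}\G(t)\leq C(H/t+1/n)$.
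\end{remark}

In Appendix \ref{app:density} we avoid this constant by letting the field $-\nabla\varphi_t$ act on a single copy of the sphere. The resulting diffeomorphism depends on the sample, but it belongs to a deterministic class small enough for a uniform law of large numbers.

\section{All stable equilibria}

We call a configuration a \emph{stable equilibrium} if it is a critical point of $\mathsf{E}_\beta$ on $(\Sp)^n$ with positive semi-definite Hessian. Every local minimizer is one.

\begin{theorem}\label{thm:stable}
Fix $d\geq2$ and $\beta>0$, and let $n\geq n_0(d,\beta)$. Every stable equilibrium satisfies
\begin{equation}\label{eq:stable}
\G\leq n^{-4+C/\log\log n}.
\end{equation}
Consequently, for Lebesgue almost every initial configuration, the solution to \eqref{SA} (resp.\ to \eqref{USA}) converges to a configuration satisfying \eqref{eq:stable}.
\end{theorem}

The quantity $\sqrt{2\G}$ is a maximum mean discrepancy \cite{AKSG}. Theorem \ref{thm:stable} bounds it by $n^{-2+o(1)}$ at every local minimizer, against $n^{-1/2}$ for random points. Stationary points of such discrepancies are studied in \cite{CKKBO}. Logarajah, Knoblauch and Sharrock \cite{LKS} bound the local minima for general targets, in dimension one and for particles with adjustable weights. Here the target is uniform, the dimension is arbitrary, and the weights are fixed.

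The first step of the proof extends the perturbation used in \cite{Tay} and \cite[Appendix B]{GLPR}, where a subset of the tokens is rotated. The third step is related to an argument of Sloan and Womersley \cite{SW} for spherical designs.

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Set $\psi=-\Delta\varphi$. We may assume that $\G\geq n^{-4}$.

\subsubsection*{Step 1. Rotating the tokens at different speeds}
Let $r\in\R^n$, and let $A$ be the skew-symmetric matrix which generates $\Omega_{ab}$. Along the curve $s\mapsto(e^{sr_iA}x_i)_{i}$, the energy equals
\[
\frac1{2n^2}\sum_{i,j}W\big(e^{s(r_i-r_j)A}x_i,x_j\big).
\]
Its second derivative at $s=0$ is non-negative. Summing over $a<b$ gives
\[
\sum_{i,j}(r_i-r_j)^2K_{ij}\leq0,\qquad K_{ij}:=-\Delta_xW(x_i,x_j)=\sum_{k\geq1}\nu_k\lambda_k\mathsf{Z}_k(x_i,x_j).
\]
As $\sum_jK_{ij}=n\psi(x_i)$, this reads
\begin{equation}\label{eq:speeds}
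\sum_ir_i^2\psi(x_i)\leq\frac1nr^\top Kr.
\end{equation}

\subsubsection*{Step 2. Choosing the speeds}
Let $\Pi$ be the orthogonal projection of $\R^n$ onto
\[
\Big\{r\colon\sum_ir_ip(x_i)=0\text{ for all }p\in\Pol_L\Big\}.
\]
The matrices $(\mathsf{Z}_k(x_i,x_j))_{i,j}$ are positive semi-definite, and those with $k\leq L$ vanish on this subspace. Summing \eqref{eq:speeds} over an orthonormal basis of the subspace gives
\[
\sum_i\Pi_{ii}\psi(x_i)\leq\sum_{k>L}\nu_k\lambda_k\dim\mathscr{H}_k\leq C\tau_L.
\]
The numbers $1-\Pi_{ii}$ are non-negative, and their sum is at most $M_L$. By \eqref{eq:sumrule},
\[
2n\G\leq\sum_i\psi(x_i)\leq M_L\|\psi\|_\infty+C\tau_L.
\]
Take $L=\lceil\log n\rceil$. For large $n$ we have $C\tau_L\leq n^{-3}\leq n\G$, and therefore
\begin{equation}\label{eq:second}
n\G\leq C(\log n)^{d-1}\|\psi\|_\infty.
\end{equation}

\subsubsection*{Step 3. The potential of an equilibrium is small}
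Suppose that $\G\leq(C_1\ell)^{-2\ell}$ for some integer $\ell\geq1$, where $C_1$ is a large constant. For $p\in\Pol_\ell$, we have $|\nabla p|^2=|\Omega p|^2\in\Pol_{2\ell}$. So \eqref{eq:quadrature} and \eqref{eq:poly} give
\[
\Big|\int|\nabla p|^2\diff\mu-\|\nabla p\|_2^2\Big|\leq(C\ell)^\ell\sqrt{M_{2\ell}\G}\,\|\nabla p\|_2^2\leq\frac12\|\nabla p\|_2^2.
\]
Take $p=\varphi^{\leq\ell}$. Since $\nabla\varphi$ vanishes at the tokens, $\nabla p=-\nabla\varphi^{>\ell}$ there. By \eqref{eq:tail}, $\|\nabla p\|_2\leq C\sqrt{\tau_\ell\G}$. Using \eqref{eq:poly} and \eqref{eq:tail} once more,
\[
\|\psi\|_\infty\leq C\ell^{C}\sqrt{\tau_\ell\G}.
\]
Now choose the largest admissible $\ell$. Since $\G\geq n^{-4}$, we have $\ell\leq C\log n/\log\log n$. By maximality, $\G>(C_1(\ell+1))^{-2\ell-2}$, so that $\tau_\ell\leq C^\ell\sqrt\G$. Hence
\begin{equation}\label{eq:first}
\|\psi\|_\infty\leq n^{C/\log\log n}\,\G^{3/4}.
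\end{equation}
If no $\ell$ is admissible, then $\G\geq c$ and \eqref{eq:first} is immediate. Combining \eqref{eq:second} and \eqref{eq:first} proves \eqref{eq:stable}.

Finally, every solution converges to a critical point. The initial conditions whose limit has a negative Hessian eigenvalue form a null set, by the center-stable manifold theorem \cite[Lemma A.1]{GLPR}. The Hessian at a critical point does not depend on the metric, so this covers both systems.
\end{proof}

\part{Further questions}\label{part:further}

\section{The optimal order, the softmax, and the attractive case}

\subsection{The optimal order}
We do not know whether any of the three upper bounds is sharp.

\begin{open}\label{op:sharp}
Does every stable equilibrium satisfy $\G\leq\exp(-cn^{1/(d-1)}\log n)$?
\end{open}

As in \cite{SW}, it would be enough to rule out large holes. Suppose that every point of the sphere is within $1/(2L)$ of a token of some equilibrium. Bernstein's inequality along great circles gives
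\[
\|\nabla\varphi^{\leq L}\|_\infty\leq2\max_i|\nabla\varphi^{\leq L}(x_i)|\leq C\tau_L,
\]
and hence $\G\leq C\tau_L$. So Problem \ref{op:sharp} would follow from a covering radius of order $n^{-1/(d-1)}$.

\subsection{The softmax}
Theorem \ref{thm:density} relies on \eqref{eq:sumrule}, which says that the velocity field expands volume on average over the tokens. For \eqref{SA}, the corresponding question is the following.

\begin{open}
Is $\int\Delta\log(\lambda_0+\varphi)\diff\mu\leq-c\,\G$ for every probability measure $\mu$?
\end{open}

\subsection{The attractive case}
The proofs of Theorems \ref{thm:uniform} and \ref{thm:density} depend on the sign of $V$. They give no bound on the time needed for clustering.

\begin{open}
Let $V=I_d$, $d\geq3$ and $\beta>0$. Do $n$ i.i.d.\ uniform tokens gather in a small cap by time $C\log n$, with high probability?
\end{open}

\appendix
\part*{Appendix}

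\section{Proof of Theorem \ref{thm:uniform}}\label{app:uniform}

We work with \eqref{eq:flow}, write $X=(x_i(0))_{i}$, and abbreviate $\avg=\frac1n\sum_{i=1}^n$. Set
\begin{gather*}
J=\big\lceil n^{\frac1{d+3}}\big\rceil,\qquad T=e^J-1,\qquad L=\Big\lceil\frac{4J}{\log J}\Big\rceil,\\
\tau=\tau_L,\qquad\Lambda=\sqrt{\frac{L^{d-1}}n},\qquad\theta=\frac\varepsilon{LJ}.
\end{gather*}
Here $\varepsilon=\varepsilon(d,\beta)\in(0,\frac12)$ is small. The constants $c,C$ do not depend on it, and $n$ is taken large once it is fixed. By \eqref{eq:lambda} we have $\tau\leq e^{-(4-o(1))J}$. Also $L^{d+1}J^2\log n\leq Cn(\log n)^{-d}$. Therefore
\begin{equation}\label{eq:parameters}
(1+T)^2\tau\leq\frac1n,\qquad\Lambda\sqrt{\log n}=o(\theta).
\end{equation}

\subsubsection*{Step 1. Sampling polynomials}
Define
\[
R(X)=\sup\Big\{\big|\|p\|_{L^2(\mu_0)}-1\big|\colon p\in\Pol_L,\ \|p\|_2=1\Big\}.
\]
By \eqref{eq:poly}, $R$ is $CL\Lambda$-Lipschitz for the product Riemannian metric on $(\Sp)^n$.

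The squares of an orthonormal basis of $\Pol_L$ sum to $M_L$ at every point. The matrix Chernoff inequality \cite[Theorem 1.1]{Tro}, applied to the empirical Gram matrix of this basis, gives $\mathbb{P}(R>r)\leq2M_L\exp(-nr^2/(3M_L))$ for $0<r\leq1$. Since $R\leq\sqrt{M_L}$ always holds,
\begin{equation}\label{eq:R}
\mathbb{P}\big(R>C\Lambda\sqrt{\log n}\big)\leq n^{-2},\qquad\mathbb{E}R^2\leq C\Lambda^2\log n.
\end{equation}
If $R\leq\frac12$, the Gram matrix is within $3R$ of the identity in operator norm. Testing it on the pair $(p,1)$ and using \eqref{eq:expansion} gives
\begin{equation}\label{eq:initial}
\Big|\int p\diff\mu_0-\int p\diff\sigma\Big|\leq3R\|p\|_2\quad\text{for }p\in\Pol_L,\qquad\G(0)\leq C(R^2+\tau).
\end{equation}

For a smooth function $g$, define its local size
\[
g^\sharp(x)=\sup_{\operatorname{dist}(x,y)\leq1/L}\Big(|g(y)|+|\Omega g(y)|+L^{-1}|\Omega^2g(y)|\Big).
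\]

\begin{lemma}\label{lem:sampling}
There is $c_0=c_0(d)\in(0,1)$ with the following property. Suppose that $R\leq\frac12$ and that $\operatorname{dist}(x_i(t),x_i(0))\leq c_0/L$ for all $i$. Then every smooth $g$ of mean zero satisfies
\[
\|g^\sharp\|_{L^2(\mu_0)}+\|g^\sharp\|_2+L^{-\frac{d-1}2}\|g^\sharp\|_\infty\leq C\Big(\|\nabla g\|_{L^2(\mu_t)}+\|g^{>L}\|_{C^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $p$ be a vector with entries in $\Pol_L$. Geodesics are orbits of rotations, so Taylor's series gives
\[
\sup_{\operatorname{dist}(x,y)\leq r}|p(y)-p(x)|\leq\sum_{j\geq1}\frac{r^j}{j!}|\Omega^jp(x)|.
\]
The entries of $\Omega^jp$ lie in $\Pol_L$. By \eqref{eq:poly} and $R\leq\frac12$, for $r\leq1/L$ the right-hand side has norm at most $CrL\|p\|_2$ in both $L^2(\sigma)$ and $L^2(\mu_0)$.

Suppose first that $g\in\Pol_L$. Taking $r=1/L$ and $p=g$, $\Omega g$, $L^{-1}\Omega^2g$ bounds the first two terms of the statement by $C\|\nabla g\|_2$. The third has the same bound by \eqref{eq:poly}. Taking $r=c_0/L$ and $p=\Omega g$ gives
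\[
\|\nabla g\|_{L^2(\mu_t)}\geq\big(\tfrac12-Cc_0\big)\|\nabla g\|_2\geq\tfrac14\|\nabla g\|_2
\]
for small $c_0$. The general case follows by splitting $g=g^{\leq L}+g^{>L}$.
\end{proof}

\subsubsection*{Step 2. The good set}
Divide $[0,T]$ into the windows $I_j=[e^j-1,e^{j+1}-1]$, $0\leq j<J$. They satisfy $\int_{I_j}(1+t)^{-1}\diff t=1$. For $s\in[0,T]$, set
\[
Q_{s,j}(x)=\Big(\int_{I_j\cap[0,s]}(1+t)\,\varphi_t^\sharp(x)^2\diff t\Big)^{1/2},\qquad F_s=\max_j\sup_{x\in\Sp}Q_{s,j}(x).
\]
These are continuous functions of $s$ and $X$. Consider the open set
\[
\mathscr{U}_s=\{X\colon R<\varepsilon,\ F_s<\theta\}.
\]
In Steps 2 to 4 we fix $X\in\mathscr{U}_s$ and write $b_i(t)=\varphi_t^\sharp(x_i(0))$. For all $i$ and $j$,
\begin{equation}\label{eq:b}
\int_{I_j\cap[0,s]}(1+t)b_i^2\diff t\leq\theta^2,\qquad\int_{I_j\cap[0,s]}b_i\diff t\leq\theta,\qquad b_i\leq C\varepsilon.
\end{equation}
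The last bound follows from \eqref{eq:tail}, \eqref{eq:dissipation} and \eqref{eq:initial}.

As long as $x_i(t)$ is within $1/L$ of $x_i(0)$, its speed is at most $Cb_i$. It therefore travels at most $CJ\theta=C\varepsilon/L$ up to time $s$. For small $\varepsilon$, Lemma \ref{lem:sampling} thus applies at all times $t\leq s$. Moreover $b_i$ bounds $|\varphi_t|$, $|\nabla\varphi_t|$ and $L^{-1}|\nabla^2\varphi_t|$ on the geodesic from $x_i(0)$ to $x_i(t)$.

The next lemma will be used twice.

\begin{lemma}\label{lem:gronwall}
Let $\zeta_i\colon[0,s]\to\R^d$ and $\mathsf{N}\colon[0,s]\to\R_{\geq0}$ be $C^1$, let $a_i\geq0$ be continuous, and let $\kappa\in\{0,1\}$. Set $z_i=|\zeta_i|+|\zeta_i(0)|$. Suppose that $|\dot\zeta_i|\leq C(a_i+Lb_i|\zeta_i|)$ and
\begin{equation}\label{eq:hypothesis}
\begin{aligned}
&\ddt\Big(\frac12\avg|\zeta_i|^2+(1+t)\mathsf{N}\Big)+c(1+t)\avg a_i^2\\
&\quad\leq C\avg\Big(Lb_iz_i^2+(1+t)b_ia_i(Lz_i+a_i)\Big)+C(1+t)\tau\big(\kappa+\avg|\zeta_i|^2\big).
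\end{aligned}
\end{equation}
If $\varepsilon$ is small and $n$ is large, then
\[
\sup_{[0,s]}\avg|\zeta_i|^2+(1+s)\mathsf{N}(s)+\int_0^s(1+t)\avg a_i^2\diff t\leq C\Big(\avg|\zeta_i(0)|^2+\mathsf{N}(0)+\frac\kappa n\Big).
\]
\end{lemma}

\begin{proof}
Set
\[
S^2=\sup_{[0,s]}\avg|\zeta_i|^2,\qquad A_{ij}^2=\int_{I_j\cap[0,s]}(1+t)a_i^2\diff t,\qquad A^2=\sum_j\avg A_{ij}^2.
\]
For a window which meets $[0,s]$, let $z_{ij}$ be the supremum of $z_i$ over $I_j\cap[0,s]$. Since $L\theta\leq1$, Gr\"onwall's inequality on this window gives
\[
z_{ij}\leq C\big(|\zeta_i(0)|+|\zeta_i(e^j-1)|+A_{ij}\big),\qquad\text{so}\qquad\avg z_{ij}^2\leq C\big(S^2+\avg A_{ij}^2\big).
\]
By \eqref{eq:b} and Cauchy--Schwarz, the integral over this window of the first term on the right of \eqref{eq:hypothesis} is at most
\[
C\avg\big(L\theta z_{ij}^2+L\theta A_{ij}z_{ij}+\varepsilon A_{ij}^2\big)\leq\frac{C\varepsilon}JS^2+C\varepsilon\avg A_{ij}^2.
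\]
The sum over the windows is at most $C\varepsilon(S^2+A^2)$. By \eqref{eq:parameters}, the last term of \eqref{eq:hypothesis} contributes at most $C(\kappa+S^2)/n$.

We integrate \eqref{eq:hypothesis} once up to time $s$, and once up to a time at which $S$ is attained. This gives
\[
S^2+(1+s)\mathsf{N}(s)+A^2\leq C\Big(\avg|\zeta_i(0)|^2+\mathsf{N}(0)+\frac\kappa n\Big)+C\Big(\varepsilon+\frac1n\Big)(S^2+A^2).
\]
The last term is absorbed by the left-hand side.
\end{proof}

\subsubsection*{Step 3. Decay of the gap on the good set}
For $p\in\Pol_L$ of mean zero, \eqref{eq:initial} gives
\[
\Big|\int p\diff\mu_0\Big|\leq3R\|\nabla p\|_2\leq6R\|\nabla p\|_{L^2(\mu_0)}.
\]
By duality, there are vectors $v_i$ with $\avg|v_i|^2\leq36R^2$ such that
\[
\int p\diff\mu_0=\avg\langle\nabla p(x_i(0)),v_i\rangle
\]
for all such $p$. By \eqref{eq:tail}, the same identity holds for $p=\varphi_t$ up to an error $O(\tau)$.

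Let $\zeta_i=x_i(t)-x_i(0)+v_i$. Both $|v_i|$ and $|x_i(t)-x_i(0)|$ are at most $z_i$. Taylor's formula gives
\begin{align*}
\varphi_t(x_i(t))&=\varphi_t(x_i(0))+\langle\nabla\varphi_t(x_i(t)),x_i(t)-x_i(0)\rangle+O(Lb_iz_i^2),\\
\langle\nabla\varphi_t(x_i(0)),v_i\rangle&=\langle\nabla\varphi_t(x_i(t)),v_i\rangle+O(Lb_iz_i^2).
\end{align*}
Averaging and using \eqref{eq:expansion}, we get
\[
2\G(t)=\avg\langle\nabla\varphi_t(x_i(t)),\zeta_i\rangle+O\big(\avg Lb_iz_i^2+\tau\big).
\]
By \eqref{eq:mobility}, $\dot\zeta_i=-\nabla\varphi_t(x_i(t))+O(b_i^2)$. Together with \eqref{eq:dissipation}, this yields
\[
\ddt\Big(\frac12\avg|\zeta_i|^2+(1+t)\G\Big)+c(1+t)\|\nabla\varphi_t\|_{L^2(\mu_t)}^2\leq C\avg\big(Lb_iz_i^2+b_i^2z_i\big)+C\tau.
\]
Lemma \ref{lem:sampling} gives $\avg b_i^2\leq C(\|\nabla\varphi_t\|_{L^2(\mu_t)}^2+\tau^2)$. So Lemma \ref{lem:gronwall} applies with $a_i=b_i$, $\mathsf{N}=\G$ and $\kappa=1$. Lemma \ref{lem:sampling} also gives $\|\varphi_t^\sharp\|_2^2\leq C(\avg b_i^2+\tau^2)$. Using \eqref{eq:initial} and \eqref{eq:parameters}, we conclude that
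\begin{equation}\label{eq:decay}
(1+s)\G(s)+\sum_j\int Q_{s,j}(x)^2\diff\sigma(x)\leq C\Big(R^2+\frac1n\Big)\qquad\text{on }\mathscr{U}_s.
\end{equation}

\subsubsection*{Step 4. Dependence on the initial tokens}
Perturb $X$ in a tangent direction $(\xi_i(0))_i$. Let $\xi_i(t)$ and $h_t$ be the resulting derivatives of $x_i(t)$ and $\varphi_t$. Then
\[
h_t=\avg\langle\nabla_yW(\cdot,x_i(t)),\xi_i(t)\rangle.
\]
This function has mean zero, and its expansion gives $\|h_t^{>L}\|_{C^2}^2\leq C\tau^2\avg|\xi_i|^2$.

For functions of mean zero, let $\langle g,g'\rangle_W=\sum_{k\geq1}\lambda_k^{-1}\int g_kg'_k\diff\sigma$, where $g_k$ is the component of $g$ in $\mathscr{H}_k$. We have $\|h_t\|_W^2\leq C\avg|\xi_i|^2$ and, whenever $\|g\|_W<+\infty$,
\begin{equation}\label{eq:reproducing}
\langle g,h_t\rangle_W=\avg\langle\nabla g(x_i(t)),\xi_i(t)\rangle.
\end{equation}
Set $a_i=h_t^\sharp(x_i(0))$. Differentiating \eqref{eq:flow} shows that the covariant time derivative of $\xi_i$ is $-\nabla h_t(x_i)+e_i$, where
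\[
e_i=-\m\,\nabla^2\varphi_t\,\xi_i+(1-\m)\nabla h_t-\m'\,\big(h_t+\langle\nabla\varphi_t,\xi_i\rangle\big)\nabla\varphi_t
\]
and all functions are evaluated at $x_i(t)$. By \eqref{eq:mobility} and \eqref{eq:b},
\[
|e_i|\leq Cb_i(L|\xi_i|+a_i),\qquad|\dot\xi_i|\leq C(a_i+Lb_i|\xi_i|).
\]
Taking $g=h_t$ in \eqref{eq:reproducing} gives
\[
\frac12\ddt\avg|\xi_i|^2=-\|h_t\|_W^2+\avg\langle\xi_i,e_i\rangle.
\]
Differentiating \eqref{eq:reproducing} in time with $g$ fixed, and then taking $g=h_t$, gives
\[
\frac12\ddt\|h_t\|_W^2=-\|\nabla h_t\|_{L^2(\mu_t)}^2+\avg\Big(\nabla^2h_t(\dot x_i,\xi_i)+\langle\nabla h_t(x_i),e_i\rangle\Big).
\]
The last average is at most $C\avg b_ia_i(L|\xi_i|+a_i)$. By Lemma \ref{lem:sampling},
\[
\avg a_i^2\leq C\big(\|\nabla h_t\|_{L^2(\mu_t)}^2+\tau^2\avg|\xi_i|^2\big).
\]
Hence Lemma \ref{lem:gronwall} applies with $\zeta_i=\xi_i$, $\mathsf{N}=\frac12\|h_t\|_W^2$ and $\kappa=0$. Using the sup-norm part of Lemma \ref{lem:sampling}, we obtain
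\begin{align*}
\int_0^s(1+t)\|h_t^\sharp\|_\infty^2\diff t&\leq CL^{d-1}\int_0^s(1+t)\avg\big(a_i^2+\tau^2|\xi_i|^2\big)\diff t\\
&\leq C\Lambda^2\sum_{i=1}^n|\xi_i(0)|^2.
\end{align*}
The map $X\mapsto(\varphi_t)_{t\leq s}$ is $C^1$ with values in $C^0([0,s];C^2(\Sp))$. Both $Q_{s,j}(x)$ and $F_s$ are obtained by applying a continuous seminorm to this map. It follows that, at every point of $\mathscr{U}_s$, their local Lipschitz constants in $X$ are at most $C\Lambda$.

\subsubsection*{Step 5. The good set has high probability}
We use Gaussian concentration on a product of spheres. If $Y$ is a $\Lambda'$-Lipschitz function on $(\Sp)^n$, then
\begin{equation}\label{eq:concentration}
\mathbb{P}(|Y-\mathbb{E}Y|\geq r)\leq2\exp(-cr^2/\Lambda'^2),
\end{equation}
with $c$ independent of $n$. This follows by tensorizing the logarithmic Sobolev inequality \cite[Chapter 5]{Led}.

Let $\chi\colon\R_{\geq0}\to[0,1]$ be a fixed Lipschitz function equal to $1$ on $[0,\frac12]$ and to $0$ on $[\frac34,+\infty)$. Set
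\[
\Xi_s=\chi(R/\varepsilon)\,\chi(F_s/\theta),\qquad Y_s=\chi(R/\varepsilon)\min\{F_s,\theta/2\}.
\]
By Steps 1 and 4, and since $\theta L/\varepsilon\leq1$, the functions $\Xi_sQ_{s,j}(x)$ and $Y_s$ have local Lipschitz constant at most $C\Lambda$ everywhere. They are therefore $C\Lambda$-Lipschitz on $(\Sp)^n$.

The dynamics commute with rotations, and both the law of $X$ and the function $\Xi_s$ are rotation invariant. So the law of $\Xi_sQ_{s,j}(x)$ does not depend on $x$. By \eqref{eq:decay} and \eqref{eq:R},
\[
\mathbb{E}\big[\Xi_s^2Q_{s,j}(x)^2\big]=\mathbb{E}\Big[\Xi_s^2\int Q_{s,j}^2\diff\sigma\Big]\leq C\Lambda^2\log n.
\]
Let $\mathscr{N}$ be a maximal $1/L$-separated subset of the sphere, so that $|\mathscr{N}|\leq CL^{d-1}$. Any ball of radius $1/L$ is covered by at most $C$ such balls with centers in $\mathscr{N}$. Hence $F_s\leq C\max_j\max_{x\in\mathscr{N}}Q_{s,j}(x)$. By \eqref{eq:concentration}, a union bound and \eqref{eq:parameters}, for each $s\in[0,T]$,
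\begin{equation}\label{eq:two}
\mathbb{P}(\Xi_sF_s\geq\theta/8)\leq n^{-2},\qquad\mathbb{P}(|Y_s-\mathbb{E}Y_s|\geq\theta/8)\leq n^{-2}.
\end{equation}

The function $s\mapsto\mathbb{E}Y_s$ is continuous and vanishes at $0$. Suppose that it takes the value $\theta/4$ at some $s\leq T$. By \eqref{eq:R} and \eqref{eq:two}, with probability at least $1-2n^{-2}$ we then have $R\leq\varepsilon/2$ and $\theta/8<Y_s<\theta/2$. On this event, $Y_s=F_s$ and $\Xi_s=1$. This contradicts the first bound in \eqref{eq:two}.

Therefore $\mathbb{E}Y_T<\theta/4$. With probability at least $1-2n^{-2}$, we thus have $R\leq C\Lambda\sqrt{\log n}\leq\varepsilon/2$ and $F_T<\theta/2$. On this event $X\in\mathscr{U}_s$ for every $s\leq T$. By \eqref{eq:decay} and the monotonicity of $\G$,
\[
\G(t)\leq C\Lambda^2\log n\cdot\max\Big\{\frac1{1+t},\,e^{-J}\Big\}\qquad\text{for all }t\geq0.
\]
The prefactor tends to $0$ as $n\to+\infty$, so it also absorbs the constant change of time made for \eqref{SA}. \qed

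\section{Proof of Theorem \ref{thm:density}}\label{app:density}

In this appendix the constants may also depend on $H$. We first show that a density of bounded entropy cannot concentrate where a polynomial is small. This is a Remez-type inequality.

\begin{lemma}\label{lem:remez}
Let $g$ be a probability density with $\int g\log g\diff\sigma\leq H+1$. Then $\int qg\diff\sigma\geq C^{-L}\|q\|_\infty$ for every $L\geq1$ and every non-negative $q\in\Pol_{2L}$.
\end{lemma}

\begin{proof}
Normalize $q$ so that $\|q\|_\infty=q(x_0)=1$. On a great circle through $x_0$, $q$ is the modulus of a complex polynomial $P$ of degree at most $4L$ on the unit circle. Factoring $P$ and using Jensen's formula gives
\[
1=\max_{|z|=1}|P(z)|\leq2^{4L}\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log|P(e^{\mathrm{i}\vartheta})|\diff\vartheta\Big).
\]
Since $\log(1/q)\geq0$, integrating in polar coordinates around $x_0$ yields $\int\log(1/q)\diff\sigma\leq CL$.

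For $r>0$, the set $B=\{q\leq e^{-rL}\}$ thus has $\sigma(B)\leq C/r$. The entropy inequality
\[
\log\frac1{\sigma(B)}\int_Bg\diff\sigma\leq\int g\log g\diff\sigma+\log2
\]
shows that $\int_Bg\diff\sigma\leq\frac12$ when $r=r(d,H)$ is large. Hence $\int qg\diff\sigma\geq\frac12e^{-rL}$.
\end{proof}

\subsubsection*{Step 1. A small class of diffeomorphisms}
For $g=\sum_{k\geq1}g_k$ with $g_k\in\mathscr{H}_k$, set $\|g\|_*=\sum_k\rho^k\|g_k\|_2$, where $\rho=\rho(d)$ is large. Identify $g_k$ with a homogeneous harmonic polynomial, and let $D_r\subset\mathbb{C}^d$ be the open polydisc of radius $r$. By polarization, $|g_k|\leq C^k\|g_k\|_2$ on $D_5$. The formulas
\[
-\sum_k\big(\nabla_{\R^d}\,g_k(z)-kg_k(z)z\big)\qquad\text{and}\qquad\sum_k\nu_kg_k(z)
\]
extend the field $-\nabla g$ and its divergence $-\Delta g$ holomorphically from $\Sp$ to $D_4$. For $\rho$ large, both extensions are bounded there by $\|g\|_*$.

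Let $\mathscr{D}_m$ be the set of diffeomorphisms of $\Sp$ obtained by flowing along $-\nabla g_t$, where $(g_t)$ is any continuous family with $\int\|g_t\|_*\diff t\leq m$. For $\Phi\in\mathscr{D}_m$, we have $|\log\Jac\Phi|\leq m$.

If $\Phi\in\mathscr{D}_1$, then the pair $(\Phi,\log\Jac\Phi)$ extends holomorphically to $D_3$, with all coordinates bounded by $4$. By Cauchy's estimates it is $C$-Lipschitz on $\Sp$. For small $\eta$, it is also determined on $\Sp$, up to an error $\eta$, by its Taylor coefficients of degree at most $C\log(1/\eta)$, each rounded to precision $\eta^C$. These pairs therefore admit an $\eta$-net in the uniform norm, made of such pairs, of cardinality at most $\exp(C\log^{d+1}(1/\eta))$.

For an integer $m$, an element of $\mathscr{D}_m$ is a composition of $m$ elements of $\mathscr{D}_1$. Errors of size $\eta$ in the factors produce an error of at most $C^m\eta$ in $(\Phi,\log\Jac\Phi)$. So the pairs with $\Phi\in\mathscr{D}_m$ admit a $1/n$-net of cardinality at most $\exp(Cm(m+\log n)^{d+1})$. We take
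\[
m=\big\lfloor n^{\frac1{4(d+2)}}\big\rfloor,\qquad L=\lfloor c_1\log n\rfloor,\qquad T=L^{L/2},
\]
with $c_1\in(0,1)$ small. The net then has at most $\exp(Cn^{1/4})$ elements.

\subsubsection*{Step 2. A uniform law of large numbers}
Let $\Phi$ belong to the net. We apply Hoeffding's inequality to $\log\Jac\Phi$, with deviation $\frac12$. We also apply it to $Y\circ\Phi$, with deviation $n^{-1/4}$, for each $Y$ in an orthonormal basis of $\Pol_{2L}$. Each of these bounds fails with probability at most $2\exp(-c\sqrt n/M_{2L})$.

The functions $Y$ are $CL\sqrt{M_{2L}}$-Lipschitz, so we can pass from the net to all of $\mathscr{D}_m$. For large $n$, with probability at least $1-\exp(-n^{1/3})$, the following hold for all $\Phi\in\mathscr{D}_m$ and $q\in\Pol_{2L}$:
\begin{gather}
\int\log\Jac\Phi\diff\mu_0\leq\int(\log\Jac\Phi)f\diff\sigma+1,\label{eq:lln1}\\
\Big|\int q\circ\Phi\diff\mu_0-\int(q\circ\Phi)f\diff\sigma\Big|\leq n^{-1/5}\|q\|_\infty.\label{eq:lln2}
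\end{gather}
From now on we work on this event.

\subsubsection*{Step 3. The entropy estimate}
Let $\Phi_t$ be the flow on $\Sp$ of the field $-\nabla\varphi_t$ generated by the tokens, so that $x_i(t)=\Phi_t(x_i(0))$. Let $f_t$ be the density of the image of $f\sigma$ under $\Phi_t$. Let $s\leq T$ be the largest time such that $\int_0^s\|\varphi_t\|_*\diff t\leq m$. Then $\Phi_t\in\mathscr{D}_m$ for $t\leq s$.

Liouville's formula and \eqref{eq:sumrule} give
\[
\int\log\Jac\Phi_t\diff\mu_0=-\int_0^t\!\int\Delta\varphi_r\diff\mu_r\diff r\geq2(d-1)\int_0^t\G(r)\diff r.
\]
A change of variables gives
\[
\int f_t\log f_t\diff\sigma=\int f\log f\diff\sigma-\int(\log\Jac\Phi_t)f\diff\sigma.
\]
Combining these with \eqref{eq:lln1}, we find that for $t\leq s$,
\begin{equation}\label{eq:entropy}
\int f_t\log f_t\diff\sigma+2(d-1)\int_0^t\G(r)\diff r\leq H+1.
\end{equation}
Both terms on the left are non-negative.

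\subsubsection*{Step 4. The flow stays in the class}
It remains to prove that $s=T$. By \eqref{eq:dissipation}, an integration by parts and \eqref{eq:entropy},
\[
\int_0^s(1+t)\|\nabla\varphi_t\|_{L^2(\mu_t)}^2\diff t\leq\G(0)+\int_0^s\G(t)\diff t\leq C.
\]
By Cauchy--Schwarz, $\int_0^s\|\nabla\varphi_t\|_{L^2(\mu_t)}\diff t\leq C\sqrt{\log(1+T)}$.

For $t\leq s$, apply Lemma \ref{lem:remez} to $g=f_t$ and $q=|\nabla\varphi_t^{\leq L}|^2$, and use \eqref{eq:lln2}. If $c_1$ is small,
\[
\int q\diff\mu_t\geq\big(C^{-L}-n^{-1/5}\big)\|q\|_\infty\geq\tfrac12C^{-L}\|q\|_\infty.
\]
We have $\|\varphi_t^{\leq L}\|_*\leq C^L\|q\|_\infty^{1/2}$, and \eqref{eq:lambda} gives $\|\varphi_t^{>L}\|_*\leq(C/L)^L$. With \eqref{eq:tail}, we obtain
\[
\|\varphi_t\|_*\leq C^L\big(\|\nabla\varphi_t\|_{L^2(\mu_t)}+L^{-L}\big).
\]
Integrating in time,
\[
\int_0^s\|\varphi_t\|_*\diff t\leq C^L\big(\sqrt{\log(1+T)}+TL^{-L}\big)\leq C_2^L,
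\]
where $C_2$ does not depend on $c_1$. For $c_1$ small we have $C_2^L<m$, and so $s=T$.

Since $\G$ is non-increasing, \eqref{eq:entropy} now gives
\[
2(d-1)\min\{t,T\}\,\G(t)\leq H+1\qquad\text{for all }t>0.
\]
Finally $T\geq n^{c\log\log n}$ for large $n$, which completes the proof. \qed

\begin{thebibliography}{CRMB24}

\bibitem[AKSG19]{AKSG} M. Arbel, A. Korba, A. Salim, and A. Gretton. Maximum mean discrepancy gradient flow. \emph{Advances in Neural Information Processing Systems}, 32, 2019.

\bibitem[BBC$^+$09]{Bal} B. Ballinger, G. Blekherman, H. Cohn, N. Giansiracusa, E. Kelly, and A. Sch\"urmann. Experimental study of energy-minimizing point configurations on spheres. \emph{Experiment. Math.}, 18:257--283, 2009.

\bibitem[BBG25]{BBG} S. Banerjee, K. Balasubramanian, and P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. \emph{International Conference on Learning Representations}, 2025.

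\bibitem[BRV13]{BRV} A. Bondarenko, D. Radchenko, and M. Viazovska. Optimal asymptotic bounds for spherical designs. \emph{Ann. of Math.}, 178:443--452, 2013.

\bibitem[CK07]{CK} H. Cohn and A. Kumar. Universally optimal distribution of points on spheres. \emph{J. Amer. Math. Soc.}, 20:99--148, 2007.

\bibitem[CKK$^+$25]{CKKBO} Z. Chen, T. Karvonen, H. Kanagawa, F.-X. Briol, and C. J. Oates. Stationary MMD points for cubature. Preprint, 2025.

\bibitem[COB19]{COB} L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. \emph{Advances in Neural Information Processing Systems}, 32, 2019.

\bibitem[CRMB24]{CRMB} C. Criscitiello, Q. Rebjock, A. D. McRae, and N. Boumal. Synchronization on circles and spheres with nonlinear interactions. arXiv:2405.18273, 2024.

\bibitem[DX13]{DX} F. Dai and Y. Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.

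\bibitem[GLPR23]{GLPR} B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet. A mathematical perspective on Transformers. arXiv:2312.10794, 2023.

\bibitem[Led01]{Led} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem[LKS26]{LKS} T. J. Logarajah, J. Knoblauch, and L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.

\bibitem[LR26]{LR} Z. Lin and P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008, 2026.

\bibitem[MTG18]{MTG} J. Markdahl, J. Thunberg, and J. Gon\c{c}alves. Almost global consensus on the $n$-sphere. \emph{IEEE Trans. Automat. Control}, 63:1664--1675, 2018.

\bibitem[PRY25]{PRY} Y. Polyanskiy, P. Rigollet, and A. Yao. Synchronization of mean-field models on the circle. arXiv:2507.22857, 2025.

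\bibitem[SW09]{SW} I. H. Sloan and R. S. Womersley. A variational characterisation of spherical designs. \emph{J. Approx. Theory}, 159:308--318, 2009.

\bibitem[Tay12]{Tay} R. Taylor. There is no non-zero stable fixed point for dense networks in the homogeneous Kuramoto model. \emph{J. Phys. A}, 45:055102, 2012.

\bibitem[Tro12]{Tro} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

\end{thebibliography}

\end{document}
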